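# Collapsibility of the Manifold Assumption in Deep Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Fréchet regression assumes that the conditional Fréchet means lie on an $r$-dimensional manifold and, separately, that their coordinates are compositions of functions of few variables. The first assumption refers to whichever $p$ predictors were recorded. We ask when it survives the omission or coarsening of predictors. For nondegenerate models on curved manifolds, it survives if and only if the regression function is additive in some chart and the predictors are independent up to reweighting by a function of that additive index. The minimax squared error then falls from at least $n^{-2\beta/(2\beta+p)}$ to order $n^{-2\beta/(2\beta+r)}$, the rate for known latent coordinates. For independent predictors we also solve the problem locally with no condition on the manifold. Apart from a linear component of dimension at most $r$, the model depends on at most $r$ additive indices and $O(r^4)$ exceptional predictors. The total of $2r$ is asymptotically optimal.

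## 1 Introduction

Distributions, networks and covariance matrices are now common as responses in regression. The usual target is the conditional Fréchet mean (Petersen and Müller, 2019), and estimating it from many predictors requires structure. Iao, Zhou and Müller (2025) suppose that its values fill a manifold $\mathcal M$ of small dimension $r$. They learn a chart by ISOMAP, fit the coordinates with neural networks, and return to the response space by local Fréchet regression. Their rates need a second assumption, that the coordinates belong to the composition class of Schmidt-Hieber (2020).

The manifold assumption concerns conditional means, so it depends on what is conditioned on. Their taxi network application uses fifteen predictors. Another analyst might lack the wind speed, or know only whether it rained. That analyst's regression function averages points of $\mathcal M$, and such averages can fill a set of larger dimension. If the assumption reflects the mechanism behind the data, both analysts should be entitled to it. We call such a model *collapsible*, and ask which models are.

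Collapsibility has long been studied for association measures and regression coefficients (Whittemore, 1978; Gail et al., 1984), but we know of no treatment for the dimension of a regression surface. Recent work on random objects avoids the curse of dimensionality by postulating a single index (Cui et al., 2026), additivity (Choi et al., 2026) or hierarchical composition (Matabuena et al., 2026). For scalar responses, Horowitz and Mammen (2007) obtained the optimal rate for additive models with unknown link. Here additive structure is a conclusion.

The closest structural results are the theorems of Leontief (1947), Debreu (1960) and Gorman (1968). They derive additivity from separability, the existence of a scalar summary for each group of variables. Collapsibility is much weaker and need not provide any low-dimensional summary.

The contributions are the following. First, we characterize collapsibility on curved manifolds for arbitrarily dependent predictors, and find that it constrains the predictor distribution as well as the regression function. Second, we prove a structure theorem with no condition on the manifold and show that its dimension bounds are asymptotically sharp. Third, we obtain a minimax rate without logarithmic loss, assuming neither a composition structure nor an accurate manifold learning step.

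Section 2 defines collapsibility, and Section 3 gives the structural results. Section 4 introduces an estimator, whose rate is given in Section 5. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

A *box* is a nonempty product of open intervals. For $S\subset[p]=\{1,\dots,p\}$, $D_S$ is the derivative with respect to $x_S$. We write $D_{-l}$ and $D_{-jl}$ when $S$ omits one or two indices, and $\partial_\xi$ for a directional derivative. The rank of a map is the rank of its derivative. A map is *additive* if it has the form $a(x)=\sum_ka_k(x_k)$. The integers $r\ge1$ and $\beta\ge2$ are fixed.

### 2.2 The manifold assumption

Except in Proposition 2, $(\Omega,d)$ is a bounded closed convex subset of a separable Hilbert space $\mathbb H$. This covers all three examples of Iao et al. (2025): univariate distributions with the Wasserstein metric, and graph Laplacians and covariance matrices with the Frobenius metric. Conditional Fréchet means are then conditional expectations.

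The predictor $X$ has a positive density $f$ on a box $\mathcal X\subset\mathbb R^p$. Both $f$ and $m(x)=E_\oplus(Y\mid X=x)$ are of class $C^\beta$. Put $T(x)=\operatorname{im}Dm(x)$.

If the range of $m$ lies in an $r$-dimensional manifold, then $m$ has rank at most $r$. We work with this weaker property. Where the rank is constant, $m=v\circ g$ locally, with $g$ a submersion and $v$ an immersion. The second fundamental form $\mathrm{II}_x(u,u')$ is the component of $D^2v\{g(x)\}(u,u')$ orthogonal to $T(x)$.

### 2.3 Collapsibility

Suppose $X_S$ is recorded, while the other predictors are known only to lie in a compact set $J\subset\mathcal X_{S^c}$ of positive volume. The regression function becomes
$$
m_S^J(x_S)=E_\oplus(Y\mid X_S=x_S,\ X_{S^c}\in J)=\frac{\int_J m(x_S,y)f(x_S,y)\,dy}{\int_J f(x_S,y)\,dy}. \tag{1}
$$
Omission corresponds to taking for $J$ the whole range covered by the study. For $S=[p]$, (1) means $m$.

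**Definition 1.** The model $(m,f)$ is *$r$-collapsible* if every $m_S^J$ has rank at most $r$ everywhere.

**Example 1 (flat models).** If $m$ takes values in an $r$-dimensional affine subspace, so does (1). The simulations of Iao et al. (2025) are of this kind. Their Gaussian quantile functions lie in a plane, and their mean networks lie on a line.

**Example 2 (additive latent coordinates).** If $m=V\circ a$ with $a:\mathcal X\to\mathbb R^r$ additive and the predictors are independent, then (1) is a function of $\sum_{k\in S}a_k(x_k)$. The manifold changes with $S$ and $J$, but its dimension does not grow.

## 3 Structure of Collapsible Models

### 3.1 Curved manifolds

We first impose two conditions.

- **(M1)** At every $x$, both $Dm(x)$ and all $D_{-jl}m(x)$, $j\ne l$, have rank $r$.
- **(M2)** For a dense set of $x$, no $\partial_km(x)$ vanishes, and $\mathrm{II}_x(u,u')\ne0$ for all nonzero $u,u'$.

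Condition (M1) says that no two predictors are indispensable for moving across $\mathcal M$. It requires $p\ge r+2$. For $r=1$, the curvature condition in (M2) says that $\mathcal M$ has no straight piece. For general $r$ it holds whenever the first and second partial derivatives of $v$ are linearly independent. The quantile functions $v(z)(t)=t^{z_1}e^{z_2(t-1)}$, $z_1,z_2>0$, are an example with $r=2$.

**Theorem 1.** *Under (M1) and (M2) the following are equivalent.*

*(a) The model is $r$-collapsible.*

*(b) The maps $m_S^J$ have rank at most $r$ whenever $S$ omits a single predictor.*

*(c) There are an additive map $a:\mathcal X\to\mathbb R^r$ of rank $r$ and positive functions $f_1,\dots,f_p$ such that, near each point of $\mathcal X$,*
$$
m(x)=V\Big\{\sum_{k=1}^pa_k(x_k)\Big\},\qquad f(x)=H\Big\{\sum_{k=1}^pa_k(x_k)\Big\}\prod_{k=1}^pf_k(x_k) \tag{2}
$$
*for some $V$ and $H$. All these functions are $C^\beta$.*

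*The index $a$ is unique up to an affine transformation of $\mathbb R^r$.*

The functions $a_k$ and $f_k$ are global, and so are $V$ and $H$ if the level sets of $a$ are connected. A collapsible model thus singles out a chart of $\mathcal M$, which need not be the isometric chart sought by ISOMAP. In this chart the composition assumption holds automatically, with univariate components.

Independence was not assumed. The second identity in (2) says that the predictors are distributed as independent variables after selection on the latent index. For example, if $X$ is Gaussian and $m=V(Ax)$ satisfies (M1) and (M2), the model is collapsible exactly when the precision matrix is a diagonal matrix plus $A^{\mathsf T}BA$ for some symmetric $B$.

Neither condition can be dropped. Example 1 shows this for (M2). If $p=r+1$, every model of rank $r$ is collapsible. This includes $v(x_1+x_2+x_1^2x_2)$, which has no additive index because the ratio of its partial derivatives does not factor.

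For sufficiently rich manifolds, one set $J$ per predictor is enough. Call a map $v$ on an open set $\mathcal Z\subset\mathbb R^r$ *complete* if the functions $c+\langle\lambda,v\rangle$, $c\in\mathbb R$, $\lambda\in\mathbb H$, are dense in $C^1(\mathcal Z)$ for $C^1$ convergence on compact sets. The Beta quantile functions $v(z)(t)=t^z$ are complete, since the closure contains all polynomials in $e^{-z}$.

**Proposition 1.** *Let the predictors be independent and let (M1) hold. Suppose $m=v\circ g$ with $C^\beta$ maps $g:\mathcal X\to\mathcal Z$ and $v$, where $v$ is complete and each curve $t\mapsto g(x_{-l},t)$ is injective with nonzero derivative. If for each $l$ there is one compact interval $J_l$ for which $m_{-l}^{J_l}$ has rank at most $r$, then (2) holds on the interior of $\prod_lJ_l$.*

In this setting, the manifold assumption for the $p$ leave-one-out regressions already forces additivity. The phenomenon also occurs when Fréchet means are nonlinear.

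**Proposition 2.** *Let $\Omega$ be a Hadamard manifold. Suppose that $E\{d^2(\omega,Y)\mid X=x\}=\varphi[d^2\{\omega,m(x)\}]$ for all $\omega$ and $x$, where $\varphi$ is smooth and $\varphi'>0$. Then Theorem 1 holds for the conditional Fréchet means $m_S^J$, with $\mathrm{II}$ the Riemannian second fundamental form.*

This covers noiseless responses in any Hadamard manifold, and isotropic noise with a fixed bounded radial law in hyperbolic space.

### 3.2 Arbitrary manifolds

We now drop (M1) and (M2). The manifold may be flat, ruled or partly curved, and its dimension may be less than $r$. Let $P_{L^\perp}$ denote orthogonal projection onto $L^\perp$.

**Theorem 2.** *Let the model be $r$-collapsible.*

*(a) If the predictors are independent, every box in $\mathcal X$ contains a box on which*
$$
P_{L^\perp}m(x)=V\Big\{x_C,\ \sum_{k\notin C}a_k(x_k)\Big\}. \tag{3}
$$
*Here $L\subset\mathbb H$ is a fixed linear subspace, $C\subset[p]$, the $a_k$ take values in $\mathbb R^s$, all functions are $C^\beta$, and*
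$$
\dim L\le r,\qquad s\le r,\qquad |C|\le2(r+1)^4 .
$$

*(b) For an arbitrary density $f$, the same holds with $(fm,f):\mathcal X\to\mathbb H\oplus\mathbb R$ in place of $m$ and $r+1$ in place of $r$.*

Conversely, for independent predictors, (3) implies $(2r+|C|)$-collapsibility on the box. So Examples 1 and 2 are the only two mechanisms, up to a number of exceptional predictors that depends on neither $p$ nor $\dim\mathbb H$.

One might expect the two mechanisms to share the $r$ dimensions, so that $\dim L+s\le r$. This is false.

**Proposition 3.** *For $q\ge1$ put $r=\binom{2q}{q}+2q+1$. For every $N$ there is an $r$-collapsible model with independent predictors and quadratic $m$ for which every representation (3) with $|C|\le N$, on any box, satisfies*
$$
\dim L+s\ge\binom{2q+1}{q}=\{2-o(1)\}\,r\qquad(q\to\infty).
$$

The example uses the matrix spaces with which Derksen and Makam (2018) separate commutative from noncommutative rank.

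The subspace $L$ disappears when the manifold spreads through enough dimensions. Put $\tilde T(x)=\mathbb R\,(m(x),1)+T(x)\times\{0\}$.

- **(M3)** Every box contains $r+2$ points at which the spaces $\tilde T(x)$ are linearly independent.

This holds, for instance, if $m=v\circ g$ with $v$ complete and $g$ constant on no box.

**Corollary 1.** *Let an $r$-collapsible model satisfy (M3), with $f$ arbitrary. Then Theorem 2(b) holds with $L=\{0\}$. Moreover, every box contains a box on which $m$ is a composition of $C^\beta$ maps with at most $2r$ arguments each.*

On such a box, the composition assumption of Iao et al. (2025) holds in every $C^\beta$ chart, with intrinsic dimensions at most $2r$.

## 4 Methodology

To avoid boundary effects, let $\mathcal X=(-1,2)^p$ and observe $n$ independent pairs with $X_i\in[0,1]^p$. Let $\mathcal F$ be the class of maps $m:\mathcal X\to\Omega$ such that:

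- (M1) and (M2) hold;
- the derivatives of orders $1,\dots,\beta$ have norm at most $\Lambda$;
- the $r$th singular value of every $D_{-jl}m(x)$ is at least $c>0$.

Let $\mathcal F_{\rm col}$ consist of the members that are $r$-collapsible for some density $f$. Section S.7 provides constants $\Lambda_1$ and $\delta$, depending only on $(p,r,\beta,c,\Lambda)$, such that for $m\in\mathcal F_{\rm col}$ one has $\|a_k\|_{C^\beta}\le\Lambda_1$ and a single function $V$ works on each cube of side $\delta$ in $[0,1]^p$. Place the origin of $\mathbb H$ at a point of $\Omega$.

**Algorithm 1.** Put $h=n^{-1/(2\beta+r)}$ and split the sample in half.

1. Take a minimal $h^\beta$-net $\mathcal N$, in the uniform norm, of the additive maps $[0,1]^p\to\mathbb R^r$ with $\|a_k\|_{C^\beta}\le\Lambda_1$.
2. Partition $[0,1]^p$ into cubes $Q$ of side $\delta$, and $\mathbb R^r$ into cubes $Q'$ of side $h$. For $b\in\mathcal N$, let $\mathcal S_b$ be the space of functions that are polynomials of degree less than $\beta$ in $b(x)$ on each set $Q\cap b^{-1}(Q')$.
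3. To predict at $x$, append the pair $(x,0)$ to the first half and fit $\mathcal S_b$ by least squares with coefficients in $\mathbb H$. Let $\hat m_b(x)$ be the projection onto $\Omega$ of the fitted value at $x$.
4. Return $\hat m=\hat m_{\hat b}$, where $\hat b$ minimizes $\sum d^2\{Y_i,\hat m_b(X_i)\}$ over the second half.

The least squares weights sum to one, so Step 3 computes a weighted Fréchet mean. Appending the query point is a device from sequential prediction; see Forster and Warmuth (2002).

## 5 Asymptotic Properties

For a class $\mathcal G$, let $R_n(\mathcal G)=\inf_{\hat m}\sup E\,d^2\{\hat m(X),m(X)\}$, where $X$ is a new predictor. The supremum runs over all laws on $[0,1]^p\times\Omega$ whose regression function is the restriction of some $m\in\mathcal G$.

**Theorem 3.** *Algorithm 1 attains*
$$
R_n(\mathcal F_{\rm col})\lesssim n^{-2\beta/(2\beta+r)},
$$
*with a constant depending only on $(p,r,\beta,c,\Lambda)$ and the diameter of $\Omega$. If $p\ge r+2$, $\Omega$ contains a ball of dimension $(r+1)(r+2)/2$, $c$ is small enough and $\Lambda$ is large enough, then*
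$$
R_n(\mathcal F_{\rm col})\asymp n^{-2\beta/(2\beta+r)},\qquad R_n(\mathcal F)\gtrsim n^{-2\beta/(2\beta+p)}.
$$

The manifold assumption for the full model alone thus leaves the curse of dimensionality intact, while its collapsible version removes it. No quantitative lower bound on the curvature is needed.

For $\beta=2$ the error in the metric $d$ is of order $n^{-2/(4+r)}$. Iao et al. (2025, Proposition 1) obtain this rate when the latent coordinates are known. Their bound for estimated coordinates has an additional term, which has no counterpart here.

## 6 Discussion

In the setting of Theorem 1, a curved regression manifold either comes from the additive mechanism (2) or loses its low dimension when some predictor is coarsened. Refitting with coarsened predictors is therefore a natural diagnostic, although we have not developed a test.

Several limitations remain. Theorem 2 and Corollary 1 are local statements on a dense open set, and we do not expect the bound on $|C|$ to be sharp. Algorithm 1 searches an exponentially large net and serves only to establish the rate. Outside Hilbert spaces we have treated only the noise model of Proposition 2.

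# Supplementary Material

## S.1 Auxiliary Results

Two standard facts are used throughout. Finitely many continuous matrix functions on a box have constant ranks on some smaller box. If $a$ is a $C^\beta$ submersion, $F$ is $C^\beta$ and $\ker Da\subset\ker DF$ everywhere, then locally $F=V\circ a$ with $V\in C^\beta$.

The first lemma is the basic observation of Flanders (1962).

**Lemma S1.** *Let $A_\epsilon=A+\epsilon B+o(\epsilon)$ be linear maps on a finite-dimensional space. If $\operatorname{rank}A_\epsilon\le\operatorname{rank}A$ for small $\epsilon>0$, then $B(\ker A)\subset\operatorname{im}A$.*

*Proof.* Let $Ae_1,\dots,Ae_k$ be a basis of $\operatorname{im}A$. Suppose $A\xi=0$ and $B\xi\notin\operatorname{im}A$. Then $A_\epsilon e_1,\dots,A_\epsilon e_k,A_\epsilon\xi/\epsilon$ converge to $k+1$ independent vectors, a contradiction. ∎

For a finitely supported positive measure $\nu$, define $m_S^\nu$ by integrating against $\nu$ in (1). Say that a map $F$ has *mixture rank at most $r$* if, for all $S$ and $x_S$, every finite sum
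$$
\sum_jt_jD_SF(x_S,y^j),\qquad t_j>0, \tag{S1}
$$
has rank at most $r$.

**Lemma S2.** *If $m_S^J$ has rank at most $r$ for all $J$, so does every $m_S^\nu$. If the model is $r$-collapsible, then $F(x_0,x)=e^{x_0}f(x)\,(m(x),1)$ has mixture rank at most $r+1$. If in addition the predictors are independent, $m$ has mixture rank at most $r$.*

*Proof.* Let $J$ be a union of small cubes centred at the atoms of $\nu$, with volumes proportional to their masses. As the cubes shrink, $Dm_S^J\to Dm_S^\nu$ pointwise, and an upper bound on rank passes to the limit.

Any sum $\sum_jt_jF(x_S,y^j)$ is a scalar function times $(m^\nu_{S\setminus\{0\}},1)$ for a suitable $\nu$. This gives the second claim. For a product density the factors involving $x_S$ cancel in (1), which gives the third. ∎

## S.2 Proof of Theorem 1

Clearly (a) implies (b).

Assume (c), and let $\xi\in\ker D_Sa(x_S)$, a space of codimension at most $r$ in $\mathbb R^S$. For all $y$ we have $\partial_\xi m(x_S,y)=0$, and $\partial_\xi\log f(x_S,y)$ does not depend on $y$. Hence $\partial_\xi m_S^J(x_S)=0$, which proves (a).

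Now assume (b).

*Step 1: a tangency identity.* Fix $x$, $l$ and $\xi\in\ker D_{-l}m(x)$. Put $x^\tau=x+\tau e_l$ and $\rho=f(x^\tau)/f(x)$. For $\nu=\delta_{x_l}+\epsilon\delta_{x_l+\tau}$,
$$
m_{-l}^\nu(x_{-l})=m(x)+\frac{\epsilon\rho}{1+\epsilon\rho}\{m(x^\tau)-m(x)\}.
$$
By (M1), $D_{-l}m(x)$ has rank $r$ and image $T(x)$. Lemmas S1 and S2 therefore give
$$
\partial_\xi m(x^\tau)+\sigma(\tau)\{m(x^\tau)-m(x)\}\in T(x), \tag{S2}
$$
where $\sigma(\tau)=\partial_\xi\log f(x^\tau)-\partial_\xi\log f(x)=O(\tau)$.

*Step 2: the kernel of $D_{-l}m$ does not depend on $x_l$.* Let $x$ be as in (M2). Write $m=v\circ g$ near $x$, and let $P$ project onto $T(x)^\perp$. Put $b(\tau)=\partial_\xi g(x^\tau)$, so that $b(0)=0$. Since $PDv\{g(x)\}=0$,
$$
\begin{aligned}
P\,\partial_\xi m(x^\tau)&=\tau^2\,\mathrm{II}_x\{\partial_lg,b'(0)\}+o(\tau^2),\\
P\{m(x^\tau)-m(x)\}&=\tfrac12\tau^2\,\mathrm{II}_x(\partial_lg,\partial_lg)+o(\tau^2).
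\end{aligned}\tag{S3}
$$
Now (S2) gives $\mathrm{II}_x\{\partial_lg,b'(0)\}=0$. By (M2), $b'(0)=0$, and so $\partial_l\partial_\xi m(x)=0$.

Let $A=D_{-l}m$ and let $\Pi$ be the orthogonal projection onto $\ker A$, which is $C^1$ because the rank is constant. With primes denoting $\partial_l$, we have shown that $A'\Pi=0$ on a dense set, hence everywhere. Differentiating $A\Pi=0$ gives $A\Pi'=0$. Thus $\Pi\Pi'=\Pi'$ and, by symmetry, $\Pi'\Pi=\Pi'$. It follows that $\Pi'=(\Pi^2)'=2\Pi'$, so $\Pi'=0$.

*Step 3: the density.* By Step 2 the first term of (S2) vanishes. At a point as in (M2), the second line of (S3) then forces $\sigma(\tau)=0$ for small $\tau$. So $(\partial_lD_{-l}\log f)\Pi=0$ on a dense set, hence everywhere. Thus $\partial_\xi\log f$ does not depend on $x_l$ when $\xi\in\ker D_{-l}m$.

*Step 4: the additive index.* Suppose $x$ and $x'$ differ only in coordinate $l$. By Step 2 and (M1), there is a unique isomorphism $\Gamma_{x',x}:T(x)\to T(x')$ sending $\partial_km(x)$ to $\partial_km(x')$ for every $k\ne l$.

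These maps compose consistently along a coordinate line. The two routes around a rectangle in coordinates $j,l$ agree on the vectors $\partial_km$, $k\ne j,l$, which span $T$ by (M1). Any axis-parallel path can therefore be rearranged to change each coordinate once, in a fixed order, without altering the composite map. So for a base point $x^0$, the composite $G(x):T(x)\to T(x^0)$ does not depend on the path.

Identify $T(x^0)$ isometrically with $\mathbb R^r$. The vector $G(x)\partial_km(x)$ is unchanged when a coordinate other than $x_k$ changes. Call it $a_k'(x_k)$, and set $a_k(x_k^0)=0$. If $x^{k,t}$ is $x^0$ with its $k$th coordinate replaced by $t$, then
$$
a_k'(t)=D_{-k}m(x^0)\,\{D_{-k}m(x^{k,t})\}^{+}\,\partial_km(x^{k,t}), \tag{S4}
$$
where $+$ denotes the Moore–Penrose inverse. Hence $a_k\in C^\beta$. Since $Da=G\,Dm$, the map $a$ is a submersion with $\ker Da=\ker Dm$. This gives the first identity in (2).

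*Step 5: the product form.* Let $x,x'$ differ only in coordinate $l$. By Step 3 there is a unique $\gamma(x',x)\in\mathbb R^r$ with
$$
\partial_k\log f(x')-\partial_k\log f(x)=\gamma(x',x)^{\mathsf T}a_k'(x_k),\qquad k\ne l.
$$
These increments add along coordinate lines. Their sum around a rectangle in coordinates $j,l$ is orthogonal to every $a_k'(x_k)$, $k\ne j,l$, so it is zero.

As in Step 4, it follows that $\gamma(x',x)=\eta(x')-\eta(x)$ for a $C^{\beta-1}$ map $\eta$. Then $\partial_k\log f-\eta^{\mathsf T}a_k'$ depends only on $x_k$; call it $(\log f_k)'$. We obtain $D\log(f/\prod_kf_k)=\eta^{\mathsf T}Da$, which gives the second identity in (2).

*Uniqueness.* Any other index $\tilde a$ has $\ker D\tilde a=\ker Dm$, so $D\tilde a=M(x)Da$ with $M(x)$ invertible. For $k\ne l$, the columns $a_k'$ and $\tilde a_k'$ do not depend on $x_l$, and the $a_k'$ span $\mathbb R^r$. So $M$ does not depend on any $x_l$. ∎

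## S.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $x_{-l}$ and $\xi\in\ker Dm_{-l}^{J_l}(x_{-l})$. Put $\gamma(t)=g(x_{-l},t)$ and $b(t)=\partial_\xi g(x_{-l},t)$. With $f_l$ the density of $X_l$, we have $\int_{J_l}Dv(\gamma)\,b\,f_l\,dt=0$. By completeness,
$$
\int_{J_l}\nabla\phi(\gamma)^{\mathsf T}b\,f_l\,dt=0\qquad\text{for all }\phi\in C^1(\mathcal Z).
$$
Let $\tau(z)$ be the parameter of the point nearest to $z$ on a slightly longer compact arc of $\gamma$. It is $C^1$ near $\gamma(J_l)$. With $t_0\in J_l$, define there
$$
\phi(z)=\int_{t_0}^{\tau(z)}b^{\mathsf T}\gamma'\,dt+b\{\tau(z)\}^{\mathsf T}[z-\gamma\{\tau(z)\}],
$$
and extend $\phi$ by a cutoff. Then $\nabla\phi\{\gamma(t)\}=b(t)$ on $J_l$, so $b=0$ on $J_l$.

Hence $\ker Dm_{-l}^{J_l}(x_{-l})\subset\ker D_{-l}m(x_{-l},t)$ for all $t\in J_l$. The left side has codimension at most $r$ and the right side has codimension $r$, so they are equal. This is the conclusion of Step 2 of Section S.2. Step 4 finishes the proof, with $H=1$. ∎

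*Proof of Proposition 2.* The objective $\int\varphi[d^2\{\omega,m(x_S,y)\}]f(x_S,y)\,d\nu(y)$ is a mixture of squared distances, so its Hessian in $\omega$ is positive definite. Its minimizer is unique and is $C^2$ in $x_S$ and the masses, by the implicit function theorem. The formula for its derivative also justifies the passage from sets $J$ to finitely supported $\nu$.

Under (c), divide the objective by $\prod_{k\in S}f_k(x_k)$. For every $\omega$, the result has zero derivative along $\ker D_Sa$. So does its minimizer, which gives (a).

Under (b), take $\nu$ as in Step 1. The derivative of the minimizer in $\epsilon$ at zero is
$$
\rho\,\frac{\varphi'[d^2\{m(x),m(x^\tau)\}]}{\varphi'(0)}\,\log_{m(x)}m(x^\tau).
$$
Work in normal coordinates centred at $m(x)$, and recall that $\partial_\xi m(x)=0$. Lemma S1 gives (S2), with $\sigma(\tau)$ increased by
$$
2(\varphi''/\varphi')\,\langle m(x^\tau),\partial_\xi m(x^\tau)\rangle .
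$$
This term is $O(\tau^2)$ in Step 2 and zero in Step 3. At the centre of normal coordinates, the Riemannian and coordinate second fundamental forms agree. Steps 2–5 and the uniqueness argument are therefore unchanged. ∎

## S.4 Proof of Theorem 2

By Lemma S2, with $x_0=0$ for part (b), it suffices to prove (3) for any $C^\beta$ map $F$ of mixture rank at most $r$. We first obtain (3) with a subspace and an index that depend on a few predictors. We then repeat the construction with disjoint sets of predictors to remove that dependence.

**Lemma S3.** *Let a box and a set $R_0\subset[p]$ be given. There are a smaller box, a set $B\subset R_0$ with $|B|\le r$, and a set $O$ with $|O|\le r^2+r$, such that on the smaller box*
$$
\partial_kF(x)-D_BF(x)\,c_k(x_B,x_k)\in I(x_B),\qquad k\in R_0\setminus(B\cup O). \tag{S5}
$$
*The $c_k$ are $C^{\beta-1}$ maps into $\mathbb R^B$, and $I(x_B)$ is a subspace of dimension $|B|$ with a continuous basis.*

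*Proof.* For a box $U$, let $\varrho(S,U)$ be the largest rank of a sum (S1) with all points in $U$. It cannot increase when $U$ shrinks. Pass to a box $U$ that minimizes $\sum_S\varrho(S,U)$. Then $\varrho(S)=\varrho(S,U)$ is the same for all smaller boxes. Choose $B\subset R_0$ maximal subject to $\varrho(B)=|B|$, allowing the empty set. Then $|B|\le r$ and
$$
\varrho(B\cup\{k\})\le|B|,\qquad k\in R_0\setminus B. \tag{S6}
$$

Shrink $U$ so that $F=v\circ g$, with $g$ having at most $r$ components. The map $\Theta=(g,D_Bg)$ is $C^{\beta-1}$, has at most $r+r^2$ components, and determines $D_BF$. Shrink $U$ again so that $D_{B^c}\Theta$ has constant rank, and choose a maximal square submatrix that is invertible at some point. Let $O\subset B^c$ index its columns, and let $\theta$ be the components of $\Theta$ that index its rows.

Near that point, $(x_{O^c},\theta)$ are coordinates in which $\Theta$ depends only on $(x_B,\theta)$. Consequently there is a box $U'\subset U$ with the following property. For $x\in U'$, $k\notin B\cup O$ and $t\in U'_k$, we can replace $x_k$ by $t$ and adjust $x_O$, staying in $U$, so that $D_BF$ is unchanged. The adjusted point is a $C^{\beta-1}$ function of $(x,t)$.

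Since $\varrho(B,U')=|B|$, some sum $A(x_B)=\sum_jt_jD_BF(x_B,y^j)$ with $y^j\in U'_{B^c}$ is injective for all $x_B$ in a box contained in $U'_B$. Restrict $x_B$ to this box and put $I(x_B)=\operatorname{im}A(x_B)$.

Fix $k\in R_0\setminus(B\cup O)$ and $t\in U'_k$, and let $S=B\cup\{k\}$. Adjust each point $(x_B,y^j)$ as above. The adjusted points all have $S$-coordinates $(x_B,t)$, and the corresponding sum (S1) has the block form
$$
\tilde A=[\,A(x_B),\ b_k(x_B,t)\,].
$$
By (S6), $b_k=Ac_k$ for a $C^{\beta-1}$ map $c_k(x_B,t)$. So $\tilde A$ has rank $|B|$, image $I(x_B)$, and kernel spanned by $(-c_k,1)$.

For any $x\in U$ with $x_S=(x_B,t)$, the sum $\tilde A+\epsilon D_SF(x)$ also has rank at most $|B|$, by (S6). Lemma S1 gives (S5). ∎

For subspaces $K\subset\mathbb R^R$ and $I\subset\mathbb H$, let $\mathcal C(K,I)$ be the space of linear maps $M:\mathbb R^R\to\mathbb H$ with $MK\subset I$. In the theory of matrices of bounded rank these are called compression spaces.

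**Lemma S4.** *Let $N=2r^2+2r+2$, and let $\mathcal C_i=\mathcal C(K_i,I_i)$ for $i\le N$, where $\operatorname{codim}K_i\le r$ and $\dim I_i\le r$. Then $\bigcap_{i\ne j}\mathcal C_i\subset\mathcal C_j$ for some $j$.*

*Proof.* Put $E_i=I_i^\perp$ and $W_i=E_i\otimes K_i$. A map $M$ belongs to $\mathcal C_i$ exactly when the functional $\lambda\otimes\xi\mapsto\langle\lambda,M\xi\rangle$ vanishes on $W_i$. It suffices to show that $\sum_iW_i$ is the sum of at most $N-1$ of the $W_i$.

Let $E=\sum_iE_i$ and $K=\sum_iK_i$. The space $E$ is spanned by $E_1$ and at most $r$ vectors $\lambda_u$, each lying in some $E_i$. Likewise, $K$ is spanned by $K_1$ and at most $r$ vectors $\xi_w$, each lying in some $K_i$. Thus
$$
E\otimes K=W_1+\sum_u\lambda_u\otimes K+\sum_wE\otimes\xi_w .
$$
Each summand after the first has a subspace of codimension at most $r$ contained in a single $W_i$. So the sum of at most $2r+1$ of the $W_i$ has codimension at most $2r^2$ in $E\otimes K$, which contains every $W_i$. Adding at most $2r^2$ more of them gives $\sum_iW_i$. ∎

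*Proof of Theorem 2.* Starting from $R_0=[p]$, apply Lemma S3 $N$ times on nested boxes, with $R_i=R_{i-1}\setminus(B_i\cup O_i)$. Put $R=R_N$ and $C=[p]\setminus R$. The sets $B_1,\dots,B_N,R$ are pairwise disjoint, and
$$
|C|\le N(r^2+2r)\le2(r+1)^4.
$$
Define
$$
K_i(x)=\Big\{\xi\in\mathbb R^R:\sum_{k\in R}\xi_kc_{ik}(x_{B_i},x_k)=0\Big\},\qquad \mathcal C_i(x)=\mathcal C\{K_i(x),I_i(x_{B_i})\}.
$$
By (S5), $D_RF(x)\in\mathcal C_i(x)$ for all $i$. The space $\mathcal C_i(x)$ depends only on $(x_{B_i},x_R)$.

Lemma S4 gives an index $j$ at each $x$. We claim that one index works throughout a smaller box. Shrink the box so that the $K_i(x)$ and $\mathbb H_0(x)=\sum_iI_i(x_{B_i})$ have constant dimensions and continuous orthonormal bases. Each $\mathcal C_i(x)$ splits into its maps with values in $\mathbb H_0(x)$ and those with values in $\mathbb H_0(x)^\perp$. For the first part, the inclusion in Lemma S4 is a finite-dimensional linear condition. For the second, it is either void or says that $K_j\subset\sum_{i\ne j}K_i$. Both conditions are equalities between ranks of continuous matrices. On a smaller box all these ranks are constant, which proves the claim.

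Fix a point $x^0$ in this box. Given $x$ in the box, let $x'$ be $x$ with $x_{B_j}$ replaced by $x^0_{B_j}$. By disjointness,
$$
D_RF(x)\in\bigcap_{i\ne j}\mathcal C_i(x)=\bigcap_{i\ne j}\mathcal C_i(x')\subset\mathcal C_j(x').
$$
Put $L=I_j(x^0_{B_j})$, let $a_k$ be a primitive of $c_{jk}(x^0_{B_j},\cdot)$, and let $a=\sum_{k\in R}a_k$. The last display says that
$$
D_RF(x)\,\ker Da(x_R)\subset L. \tag{S7}
$$
On a smaller box, discard components of $a$ to make it a submersion with the same kernel. Then (S7) shows that $P_{L^\perp}F$ locally factors through $(x_C,a)$. ∎

## S.5 Proof of Proposition 3

Let $W=\mathbb R^{2q+1}$ and $\mathbb H=\bigwedge^{q+1}W$. Let each coordinate of $\alpha(x)\in W$ be a separate predictor. Let each coordinate of $\zeta(x)\in\bigwedge^qW$ be the sum of its own $N+1$ further predictors. Take the predictors independent and uniform on $(0,1)$, and put $m=\alpha\wedge\zeta$.

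Since $\alpha$ and $\zeta$ are linear,
$$
\partial_\xi m_S^J=\alpha(\xi)\wedge\bar\zeta+\bar\alpha\wedge\zeta(\xi),
$$
where bars denote conditional means. The first term ranges in a space of dimension at most $2q+1$. The second ranges in $\bar\alpha\wedge\bigwedge^qW$, of dimension at most $\binom{2q}q$. So the model is $r$-collapsible.

Suppose (3) holds on a box with $|C|\le N$. Form $S$ by choosing one predictor outside $C$ from each coordinate of $\zeta$, and identify $\mathbb R^S$ with $\bigwedge^qW$. Fix $x_S$ and put $K=\ker D_Sa(x_S)$, so that $\dim K\ge\binom{2q+1}q-s$. For $\xi\in K$, (3) gives $\alpha\wedge\xi\in L$ for an open set of $\alpha$. Hence $W\wedge K\subset L$.

It remains to show that $\dim L\ge\dim K$. We use leading monomials, as in Scott and Wilmer (2021). Order the basis monomials $e_A$ by $\sum_{i\in A}2^i$. The nonzero elements of a subspace have exactly as many distinct leading sets as its dimension. If $A$ is a leading set for $K$ and $i\notin A$, then $A\cup\{i\}$ is a leading set for $L$. Each $q$-set lies in $q+1$ sets of size $q+1$, and each of those contains $q+1$ sets of size $q$. Double counting gives $\dim L\ge\dim K$. ∎

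## S.6 Proof of Corollary 1

By (M3), a fixed subspace of dimension at most $r+1$ meets $\tilde T(x)$ only in zero for a dense set of $x$. The derivative of $(fm,f)$ takes values in $\tilde T(x)$. So the left side of (S7) vanishes on a dense set, and by continuity throughout the box. Thus $L$ may be replaced by $\{0\}$.

Next take a box $U$ on which $m=v\circ g$, with $v$ an immersion and $D_Bg$ invertible for some $B$ with $|B|\le r$. There $\tilde T(x)$ depends only on $g(x)$. Fix $S\subset[p]\setminus B$ and $x_S\in U_S$, and let $F$ be as in Lemma S2. Among positive combinations of the maps $D_{S\cup\{0\}}F(0,x_S,y)$, $y\in U_{S^c}$, choose $A$ of largest rank. By Lemma S1, for $\xi\in\ker A$,
$$
\partial_\xi F(0,x_S,y)\in\operatorname{im}A\cap\tilde T(x_S,y).
$$
If this vector were nonzero at some $y$, it would be nonzero at all nearby $y$. Their images under $g(x_S,\cdot)$ fill an open set. Then $\operatorname{im}A$ would meet $\tilde T(x)$ nontrivially on an open set of $x$, contradicting (M3).

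So derivatives along $\ker A$ annihilate $F$, and hence $m$, for every $y$. The direction $e_0$ also annihilates $m$, and it is not in $\ker A$. Since $\operatorname{rank}A\le r+1$, the gradients in $x_S$ of the functions
$$
\langle\lambda,m(x_S,y)\rangle,\qquad\lambda\in\mathbb H,\ y\in U_{S^c},
$$
span a space of dimension at most $r$.

Number the predictors outside $B$ as $1,\dots,p'$. On a smaller box, choose for each $S=\{1,\dots,j\}$ a vector $Z_j$ of at most $r$ such functions whose gradients form a basis of that space at every point. Locally,
$$
Z_{j+1}=G_j(Z_j,x_{j+1}),\qquad m=G(Z_{p'},x_B),
$$
where $G_j$ and $G$ are $C^\beta$ and have at most $r+1$ and $2r$ arguments. ∎

## S.7 Proof of Theorem 3

*Uniform representation.* Let $m\in\mathcal F_{\rm col}$, and construct $a$ as in Section S.2. Each $\Gamma_{x',x}$ and its inverse have norm at most $\Lambda/c$. So the $r$th singular value of $Da$ is at least $c(c/\Lambda)^p$. The operator inverted in (S4) has constant rank and nonzero singular values at least $c$, which gives a uniform bound $\|a_k\|_{C^\beta}\le\Lambda_1$.

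For $x^*\in[0,1]^p$, let $\Pi$ project onto $\ker Da(x^*)$. By the inverse function theorem, $x\mapsto(a(x),\Pi x)$ has a local inverse with uniformly bounded $C^\beta$ norm on a product of two balls of fixed radius. Composed with this inverse, $m$ does not depend on the second argument. So there is a uniform $\delta$, with $1/\delta$ an integer, such that $m=V_Q\circ a$ on each cube $Q\subset[0,1]^p$ of side $\delta$. Here $V_Q$ has uniformly bounded $C^\beta$ norm on a ball containing $a(Q)$.

*Approximation.* The entropy bound for univariate $C^\beta$ balls (Kolmogorov and Tikhomirov, 1959) gives $\log|\mathcal N|\lesssim h^{-1}$. Also $\dim\mathcal S_b\lesssim h^{-r}$. Choose $b^*\in\mathcal N$ within $h^\beta$ of $a$. On each nonempty set $Q\cap(b^*)^{-1}(Q')$, the values of $a$ have diameter $O(h)$. Take the Taylor polynomial of $V_Q$ at one of these values and evaluate it at $b^*(x)$. This approximates $m$ uniformly within $O(h^\beta)$.

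*Risk at $b^*$.* Let $\Delta$ be the diameter of $\Omega$. Add an independent pair to the first half of the sample, giving $n'$ pairs. Let $\mathsf P$ be the hat matrix of $\mathcal S_{b^*}$ at these points. Before projection onto $\Omega$, the prediction at $X_i$ from the other pairs is $(\mathsf PY)_i-\mathsf P_{ii}Y_i$.

Projection onto $\Omega$ cannot increase the error. Since $\mathsf P$ is an orthogonal projection, exchangeability gives
$$
\begin{aligned}
E\,d^2\{\hat m_{b^*}(X),m(X)\}
&\le\frac2{n'}E\sum_i\|(\mathsf PY)_i-m(X_i)\|^2+\frac{2\Delta^2}{n'}E\sum_i\mathsf P_{ii}^2\\
&\lesssim h^{2\beta}+\frac{E\operatorname{tr}\mathsf P}{n}\lesssim h^{2\beta}+\frac1{nh^r}.
\end{aligned}
$$

*Selection.* Condition on the first half and put $\ell_b=\|Y-\hat m_b(X)\|^2-\|Y-m(X)\|^2$. Then $E\ell_b$ is the conditional risk of $\hat m_b$, $|\ell_b|\le\Delta^2$, and $E\ell_b^2\le4\Delta^2E\ell_b$. Let $\bar\ell_b$ be the average over the second half. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
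$$
|\bar\ell_b-E\ell_b|\le\tfrac12E\ell_b+C_0\Delta^2\,\frac{\log(2|\mathcal N|)+t}{n}\qquad\text{for all }b,
$$
where $C_0$ is absolute. Use $\bar\ell_{\hat b}\le\bar\ell_{b^*}$ and integrate over $t$. The risk of $\hat m$ is at most three times that of $\hat m_{b^*}$, plus $O\{(nh)^{-1}\}$. This proves the upper bound.

*Lower bounds.* Let $X$ be uniform on $[0,1]^p$, and let $A$ be an $r\times p$ matrix in which every $r$ columns are independent. In orthonormal coordinates centred in the given ball, consider
$$
m(x)=\epsilon_0\,\big(z,\ (z_iz_j)_{i\le j},\ u_1(z)\big),\qquad z=Ax+u_2(x)e_1,
$$
with $\epsilon_0$ and the $C^\beta$ norms of $u_1,u_2$ small. These maps belong to $\mathcal F$ for suitable $c$ and $\Lambda$, because the quadratic block ensures the curvature condition. If $u_2=0$, they belong to $\mathcal F_{\rm col}$ by Example 2.

Given $X$, let the coordinates of $Y$ be independent, with values $\pm\epsilon_1$ and mean vector $m(X)$. Choose $\epsilon_1$ so that $Y$ lies in the ball, and $\epsilon_0$ so that all probabilities lie in $[1/4,3/4]$. The Kullback–Leibler divergence between two such samples is then $O(n\|m-m'\|_{L^2}^2)$.

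For $\mathcal F_{\rm col}$, vary $u_1$ with $u_2=0$ and put $k=r$. For $\mathcal F$, vary $u_2$ with $u_1=0$ and put $k=p$. Let $h=n^{-1/(2\beta+k)}$. Take the varying function to be a sum of order $h^{-k}$ disjoint smooth bumps of width $h$, with heights a small multiple of $\pm h^\beta$. Place them in a cube on which the density of $AX$, or of $X$, is bounded above and below.

Changing one sign has divergence $O(nh^{2\beta+k})=O(1)$. It changes the last, or the first, coordinate of $m$ on that bump by squared $L^2$ distance of order $h^{2\beta+k}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that when neighbouring vertices of a hypercube have bounded divergence, every estimator misidentifies a fixed fraction of the signs in expectation, for some vertex. The risk is therefore at least of order $h^{2\beta}=n^{-2\beta/(2\beta+k)}$. ∎
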